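# Sharp Closed-Loop Stability of Receding-Horizon Charging Games with Periodic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a receding-horizon charging game between electric ride-hailing companies tracks its long-run equilibrium. We study the Tullock-based model of Maljkovic, Nilsson and Geroliminis with any number of companies. We assume only that the market data are positive and periodic and that vehicles in service eventually discharge. With planning horizon $T$, the closed loop converges globally and exponentially to within $O(1/T)$ of the unique periodic Nash equilibrium. This order is exact: in a two-company market with constant data, every even horizon sustains an oscillation of order $1/T$ forever. The error is exponentially small in $T$ if a one-vehicle Bellman equation has an essentially unique periodic solution. Otherwise, there is a terminal cost made of exact equilibrium multipliers for which no horizon gives asymptotic stability. Finally, using the support function of the set of all such multipliers as the terminal cost gives exact global exponential stability for all sufficiently long horizons. The upper bounds extend to state disturbances and small company-specific forecast errors.

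## I. Introduction

An electric ride-hailing company must withdraw vehicles from service now in order to have charged vehicles later, and both sides of this trade-off depend on its rivals. Maljkovic, Nilsson and Geroliminis [1] model this as a receding-horizon game. The companies compute the Nash equilibrium (NE) of a $T$-step game, apply its first input, and plan again. They prove that the $T$-step equilibrium is unique for two companies, and they treat more players in [2]. The stability and robustness of the resulting closed loop are left open in [1].

Closed-loop results for receding-horizon games rely on structure that this model lacks. Hall et al. prove practical stability for potential games [3] and give a matrix-inequality certificate for games with stable linear dynamics [4]. Benenati and Grammatico [5] construct terminal costs for linear-quadratic games, while Tatarenko and Bemporad [6] enforce stability by overriding the equilibrium input. Salizzoni et al. [7] analyze long horizons in unconstrained linear-quadratic games and name constrained games as the main open direction. Turnpike properties of games are related to dissipativity in [8].

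More is known for a single decision maker. Dissipativity yields near-optimal closed loops [9], exponential sensitivity bounds hold under uniform regularity conditions [10], and at a regular steady state a linear terminal cost built from the multiplier gives asymptotic stability [11]. For linear rewards on Markovian populations, [12] bounds the average reward lost to a finite horizon by $O(1/T)$. The charging game, however, has no exact potential, its constraints are typically active at equilibrium, and its multipliers need not be unique.

In this paper, we settle the closed-loop question for periodic data and long horizons, with no constraint qualification and no strict complementarity. We show the following.

1. The scheme of [1] is globally exponentially stable up to an offset $O(1/T)$ (Theorem 1), and this order is attained (Theorem 3).
2. Over linear terminal costs, the worst offset is either exponentially small or of exact order $1/T$. A Bellman equation for a single vehicle decides which (Theorems 1 and 2).
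3. A polyhedral terminal cost removes the offset for all sufficiently long horizons (Theorem 1).

To the best of our knowledge, two arguments are new. The first compares a plan with its own time average, which cancels all first-order costs (Lemma 4). The second truncates multipliers in order to compare two plans whose multipliers are far apart (Lemma 6).

The other ingredients are adapted from earlier work. The energy inequality is the monotonicity argument of mean field games [13], and we localize it in the manner of Saint-Venant's principle. Lemma 2(c) is a form of the geometric convergence of value iteration [14]. Theorem 2 uses the ideas of critical states [15] and strict subsolutions [16].

Section II presents the model, Section III analyzes the closed loop, Section IV gives the oscillating example, and Section V concludes.

*Notation:* We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the maximum norm. Inequalities and positive parts $(\cdot)_+$ are taken entrywise. For two trajectories, $\Delta$ denotes the unprimed quantity minus the primed one. Constants $C>0$ and $\rho,\theta\in(0,1)$ may change from line to line. They depend on the model and the terminal cost, but never on the horizon, the time or the state.

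## II. Model

Company $i\in\{1,\dots,N\}$ operates $X_i>0$ vehicles with battery levels $j\in\{0,\dots,m-1\}$, where $m\ge2$. Its state is $x_i\in\mathbb R^m_+$ with $\mathbf 1^Tx_i=X_i$. In each interval it dispatches $0\le u_i\le x_i$ for charging. As in [1]:

1. A dispatched vehicle goes from level $j$ to level $\min\{j+1,m-1\}$.
2. An undispatched vehicle at level $0$ is parked and remains there.
3. Undispatched vehicles at level $j\ge1$ serve demand. A fraction $\alpha_i^j$ of them keeps its level, and the rest drop to $j-1$.

We call a pair $(i,j)$ a *cell*, and its two options *moves*. The vector $z=\mathrm{col}((u_i,x_i-u_i)_i)$ counts the vehicles on each move and ranges over a polytope $\mathcal Z$. The current state is $Ez$ and the next state is $Pz$, where every column of $E$ and $P$ is a probability vector on the cells of one company. A *schedule* is a sequence $z_t\in\mathcal Z$ with $x_t=Ez_t$ and $x_{t+1}=Pz_t$.

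With $\phi_i=\sum_{j\ge1}(x_i^j-u_i^j)$, the negative profit of company $i$ in interval $t$ is
$$
\ell_{i,t}(z)=\sum_j q_t^ju_i^j\sum_{i'}u_{i'}^j-\frac{\beta_t\phi_i}{\sum_{i'}\phi_{i'}+\varepsilon_t}.
$$
The stage pseudogradient is $F_t=\mathrm{col}((\nabla_{z_i}\ell_{i,t})_i)$. The following assumption is in force throughout.

**Assumption 1.** The data $\beta_t,\varepsilon_t,q^j_t$ are positive and $p$-periodic in $t$, and $0\le\alpha_i^j<1$ for all $i$ and all $j\ge1$.

In particular, $F_t$ is bounded on $\mathcal Z$, and $|F_t(z)-F_t(z')|\le L\|z-z'\|$ for some $L$.

### A. Problem statement

In the game on $[k,\tau)$ with initial state $x_k$, company $i$ chooses its schedule to minimize
$$
\sum_{t=k}^{\tau-1}\ell_{i,t}(z_t)+\Psi_{i,\tau}(x_{i,\tau}).
$$
The terminal costs are convex and continuous, and we write $\Psi_\tau=\sum_i\Psi_{i,\tau}$. The scheme of [1] has $\Psi=0$. We call an open-loop NE of this game a *plan*.

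Let $z[k]$ be the first element of the plan on $[k,k+T)$ from the state $x[k]$. The closed loop is
$$
x[k+1]=Pz[k]+w[k],
$$
where the disturbance keeps the state feasible and satisfies $\|w[k]\|\le\bar w$.

The target is the *periodic equilibrium* $z^*$, with states $x^*$. It is the NE of the game in which every company chooses a $p$-periodic schedule, including its initial state, to minimize its cost per period. We seek the smallest *offset* $\omega_T$ for which
$$
\|z[k]-z_k^*\|\le C\rho^k\|x[0]-x^*_0\|+C\bar w+C\omega_T \tag{1}
$$
holds for all $k\ge0$, all initial states and all disturbances. The left side also bounds $\|x[k]-x_k^*\|$.

## III. Characterizing the closed loop

We use two published results.

**(H)** *Hoffman's bound* [17]. For a feasible finite system of linear equations and inequalities, the distance of any point from the solution set is at most a constant times its largest constraint violation. The constant depends only on the coefficient matrix.

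**(N)** *Nonexpansive maps* [18, Ch. 4]. There is an integer $d=d(m)\ge1$ with the following property. If $f$ maps a compact subset of $\mathbb R^m$ into itself and is nonexpansive in the maximum norm, then $f^{dn}(y)$ converges as $n\to\infty$ for every $y$ in that set.

We put $D=pd$.

### A. Equilibria and vehicle values

**Lemma 1.** Each $F_t$ is monotone, and any two schedules on $[a,b)$ satisfy
$$
\sum_{t=a}^{b-1}\|\Delta z_t\|^2\le C\|\Delta x_a\|^2+C\sum_{t=a}^{b-1}\langle \Delta F_t,\Delta z_t\rangle, \tag{2}
$$
where $\Delta F_t=F_t(z_t)-F_t(z'_t)$. Plans and the periodic equilibrium exist and are unique.

*Proof.* Let $\Phi=\sum_i\phi_i+\varepsilon_t$ and $\lambda_i=\phi_i/\Phi$. For $h\in\mathbb R^N$, put $\bar h=\sum_ih_i$. The Jacobian of the revenue part of $F_t$ with respect to $\phi$ has the quadratic form
$$
\frac{\beta_t}{\Phi^2}\Big[\sum_i(h_i-\lambda_i\bar h)^2+\Big(1-\sum_i\lambda_i^2\Big)\bar h^2\Big]\ge0 .
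$$
The charging part at level $j$ has the form $q_t^j(\sum_ih_i^2+\bar h^2)$. Hence $\|\Delta u_t\|^2\le C\langle\Delta F_t,\Delta z_t\rangle$.

Write $\Delta x_{t+1}=A\Delta x_t+B\Delta u_t$, where $A$ is the transition matrix of undispatched vehicles. These vehicles eventually reach level $0$. So the powers of $A$ decay geometrically on vectors whose entries sum to zero for each company. Both $\Delta x_a$ and $B\Delta u_t$ are such vectors, and Young's convolution inequality gives (2).

Existence follows from [19, Th. 1], since the costs are continuous and convex in each company's own schedule and the strategy sets are nonempty polytopes. Adding the first-order conditions of two equilibria gives $\sum_t\langle\Delta F_t,\Delta z_t\rangle\le0$. For plans, (2) then gives uniqueness. For periodic equilibria, apply (2) over $n$ periods and let $n\to\infty$. ∎

The schedule $z^*$ minimizes $\sum_t\langle F_t(z_t^*),z_t\rangle$ over $p$-periodic schedules. Linear programming duality therefore gives a vector $g$, constant on the moves of each company, and a $p$-periodic solution $v=v^*$ of
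$$
F_t(z^*_t)-g+P^Tv_{t+1}-E^Tv_t\ge0\quad\text{for all }t, \tag{3}
$$
with equality on the moves used by $z^*$. By (3) and convexity, a company that deviates from $z^*$ to any schedule, over any time span, gains at most a constant. Thus $z^*$ is also an open-loop equilibrium for long-run average profits.

**Definition 1.** Let $\mathcal V$ be the polyhedron of $D$-periodic solutions of (3), which we call the *equilibrium multipliers*. Let $\mathcal B\subseteq\mathcal V$ consist of those for which, at every time, every cell has a move with equality in (3). Put $\mathcal B_t=\{v_t:v\in\mathcal B\}$.

Thus $\mathcal B$ is the set of $D$-periodic solutions of the Bellman equation of one vehicle that faces the equilibrium marginal costs. We consider three settings.

- **(L)** The terminal cost is linear, $\Psi_t(x)=\langle\psi_t,x\rangle$, with $\sup_t|\psi_t|<\infty$. This includes [1].
- **(U)** Setting (L) holds, and any two elements of $\mathcal B$ differ by one constant per company.
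- **(S)** The terminal cost is the support function
$$
\Psi_t(x)=\max_{v\in\mathcal V}\langle v_t,x-x_t^*\rangle . \tag{4}
$$

Since $\mathcal V$ is a product over companies, (4) is a sum of individual terminal costs. Each is the value of a linear program and is finite by Lemma 2(a) below.

The uniqueness in (U) holds, for example, if the data are constant and $z^*$ occupies all levels and induces an irreducible aperiodic chain for each company. Indeed, the difference of two multipliers is propagated backward by that chain, so it is constant.

We now rotate the costs, as is customary in economic model predictive control [9]. Add $\langle-g+P^Tv^*_{t+1}-E^Tv^*_t,z\rangle$ to the stage costs and $-\langle v^*_\tau,x\rangle$ to the terminal costs, company by company. This changes each objective by a constant, translates $\mathcal V$ and $\mathcal B$, and preserves the three settings. For the rest of Section III we may therefore assume
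$$
g=0,\qquad v^*=0,\qquad c_t:=F_t(z_t^*)\ge0,\qquad\langle c_t,z_t^*\rangle=0 .
$$
For $\hat v\in\mathcal V$, let $\hat\sigma_t\ge0$ denote the left side of (3). The sum of $\langle\hat\sigma_t,z^*_t\rangle$ over $D$ steps telescopes to zero, so every term vanishes.

For a cost vector $f$, define the Bellman operator
$$
(\mathcal T^fv)(s)=\min\{(f+P^Tv)(\mu):\mu\text{ is a move of cell }s\},
$$
and put $\mathcal T_t=\mathcal T^{c_t}$. These operators preserve order, act separately on each company, and commute with adding company-wise constants. They also satisfy
$$
|\mathcal T^fv-\mathcal T^{f'}v'|\le|f-f'|+|v-v'|. \tag{5}
$$
Let $\mathrm{sp}(v)$ be the largest difference between two entries of $v$ that belong to the same company. For states $x,x'$ we have $|\langle v,x-x'\rangle|\le\mathrm{sp}(v)\|x-x'\|$.

**Lemma 2.**

(a) If $v_t=\mathcal T^{f_t}v_{t+1}$ and $|f_t|\le M$ for $t<\tau$, then $\mathrm{sp}(v_t)\le CM+\mathrm{sp}(v_\tau)$. The elements of $\mathcal V$ have uniformly bounded span.

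(b) For every $\hat v\in\mathcal V$ and every $t$, there is $\bar v\in\mathcal B$ with $\bar v_t\ge\hat v_t$ and with equality on the support of $x_t^*$.

(c) For every $R$ there is $K$ such that, for all $t$ and all $v$ with $\mathrm{sp}(v)\le R$,
$$
\mathrm{dist}(\mathcal T_t\cdots\mathcal T_{t+K-1}v,\mathcal B_t)\le\tfrac12\,\mathrm{dist}(v,\mathcal B_{t+K}),
$$
where distances are in the maximum norm.

*Proof.* (a) Let $n\ge2m$. A vehicle can charge to the top level, wait there by charging, and then serve. In this way it reaches any prescribed level in exactly $n$ steps with probability at least $\pi=\min_i\prod_{j\ge1}(1-\alpha_i^j)>0$. Hence, within each company,
$$
\max v_t\le nM+\pi\min v_{t+n}+(1-\pi)\max v_{t+n},\qquad \min v_t\ge\min v_{t+n}-nM .
$$
So $\mathrm{sp}(v_t)\le4mM+(1-\pi)\mathrm{sp}(v_{t+2m})$. A single step increases the span by at most $2M$, and the first claim follows.

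Elements of $\mathcal V$ satisfy $v_t\le\mathcal T_tv_{t+1}$, so the bound on $\max v_t$ also holds for them. Taking $n$ to be a multiple of $D$ proves the second claim.

(b) Let $G=\mathcal T_t\cdots\mathcal T_{t+p-1}$ and $H=G^d$, so that $\mathcal B_t$ is the set of fixed points of $H$. The sequence $H^n\hat v_t$ is nondecreasing and has bounded span. Moreover,
$$
\langle\mathcal T_lv,x_l^*\rangle\le\langle c_l+P^Tv,z_l^*\rangle=\langle v,x^*_{l+1}\rangle ,
$$
so $\langle H^n\hat v_t,x_t^*\rangle\le\langle\hat v_t,x_t^*\rangle$. The sequence is therefore constant on the support of $x^*_t$. It is thus bounded and converges to a fixed point of $H$.

(c) The same argument, started from $0\le G0$, shows that $G$ has a fixed point. Applying (N) to each company, on cubes around that point, shows that every orbit of $H$ converges. Hence $H^d$ and $H$ have the same fixed points.

By the Arzelà–Ascoli theorem, the nonexpansive self-maps $f$ of $[-1,1]^m$ form a compact set. The continuous functions $(f,y)\mapsto|f^{d(n+1)}y-f^{dn}y|$ decrease to zero by (N). By Dini's theorem their maxima $\epsilon_n$ tend to zero. Apply this to $H$ on the cube of radius $\mathrm{dist}(v,\mathcal B_t)$ around a fixed point nearest to $v$. After rescaling,
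$$
|H^{d(n+1)}v-H^{dn}v|\le\epsilon_n\,\mathrm{dist}(v,\mathcal B_t).
$$

After subtracting company-wise constants, the orbit of $v$ lies in a cube that depends only on $R$. This cube is a finite union of polytopes on which $H^d$ is affine. On each of them,
$$
\mathrm{dist}(y,\mathcal B_t)\le C|H^dy-y| .
$$
This follows from (H) if the polytope contains a fixed point, and from compactness otherwise. Now take $y=H^{dn}v$, choose $n$ with $C\epsilon_n\le\frac12$ for all $p$ phases of $t$, and put $K=Ddn$. ∎

We next attach vehicle values $v_t$ to a plan and use three measures of error:
$$
e_t=\|z_t-z_t^*\|,\qquad\xi_t=\|x_t-x_t^*\|,\qquad\delta_t=\mathrm{dist}(v_t,\mathcal B_t).
$$
Note that $\xi_t\le e_t$ and $\xi_{t+1}\le e_t$.

**Lemma 3.** In each setting, a plan on $[k,\tau)$ has values $v_t=\mathcal T^{F_t(z_t)}v_{t+1}$ with $\mathrm{sp}(v_t)\le C$ and
$$
\sigma_t:=F_t(z_t)+P^Tv_{t+1}-E^Tv_t\ge0,\qquad\langle\sigma_t,z_t\rangle=0. \tag{6}
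$$
In (L) and (U), $v_\tau=\psi_\tau$. In (S), $v_\tau$ lies in $\mathcal B_\tau$ and attains the maximum in (4) at $x_\tau$. For $k\le a<b\le\tau$ and $\hat v\in\mathcal V$,
$$
\sum_{t=a}^{b-1}\big(e_t^2+\langle\hat\sigma_t,z_t\rangle\big)\le C\Big(\xi_a^2+\langle v_a-\hat v_a,x_a-x_a^*\rangle-\langle v_b-\hat v_b,x_b-x_b^*\rangle\Big), \tag{7}
$$
$$
\delta_a\le C\sum_{t=a}^{b-1}\theta^{t-a}e_t+C\theta^{b-a}\delta_b . \tag{8}
$$

*Proof.* In (S), the minimax theorem gives a maximizer $\hat v$ of (4) at $x_\tau$ such that $z$ is also the plan for the linear terminal cost $\hat v_\tau$. Take $\bar v$ from Lemma 2(b). Maximality of $\hat v$ forces $\langle\bar v_\tau-\hat v_\tau,x_\tau\rangle=0$, so $\bar v$ is a maximizer too. Replacing $\hat v_\tau$ by $\bar v_\tau$ leaves the cost of the plan unchanged and makes no deviation cheaper. We take $v_\tau=\bar v_\tau$.

In every setting, $z$ now minimizes
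$$
\sum_t\langle F_t(z_t),z_t'\rangle+\langle v_\tau,x'_\tau\rangle=\langle v_k,x_k\rangle+\sum_t\langle\sigma_t,z'_t\rangle
$$
over schedules $z'$ from $x_k$. A schedule that uses only minimizing moves makes the last sum zero, which proves (6). The span bound is Lemma 2(a).

Expanding $\langle\sigma_t-\hat\sigma_t,z_t-z_t^*\rangle$ and summing shows that
$$
\sum_{t=a}^{b-1}\big(\langle F_t(z_t)-c_t,z_t-z_t^*\rangle+\langle\hat\sigma_t,z_t\rangle+\langle\sigma_t,z_t^*\rangle\big)
$$
equals the difference of inner products in (7). All three summands are nonnegative, so (2) gives (7).

Finally, (5) and Lemma 2(c) give
$$
\delta_t\le\delta_{t+1}+Le_t,\qquad \delta_t\le\tfrac12\delta_{t+K}+L\sum_{l=t}^{t+K-1}e_l .
$$
Iterating these inequalities gives (8). ∎

The quantities $e_t,\xi_t,\delta_t$ are uniformly bounded. Taking $\hat v=0$ in (7) gives
$$
\sum_{t=a}^{b-1}\big(e_t^2+\langle c_t,z_t\rangle\big)\le C(\xi_a+\xi_b)\le C. \tag{9}
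$$

### B. Accuracy of a single plan

The bound (9) is linear in the boundary errors. Exponential convergence requires a quadratic bound, which the next lemma provides.

**Lemma 4.** Every plan on $[k,\tau)$ satisfies, for $k\le l<\tau$,
$$
\Big(\sum_{t=k}^le_t^2\Big)^{1/2}\le C\xi_k+C(l-k+1)\,\omega(\tau-l), \tag{10}
$$
where $\omega(n)=1/n$ in (L), $\omega(n)=\rho^n$ in (U), and $\omega(n)=0$ in (S).

*Proof in setting (L).* Put $T=\tau-k$ and $J=l-k+1$. It suffices to bound $\sum_{t=k}^le_t^2$ by $C(\xi_k^2+J^2/T^2)$. By (9), we may assume that $T$ exceeds any fixed constant and that $J\le T/4$.

*Step 1: an accurate intermediate time.* Let $t_0=k+\lfloor T/2\rfloor$ and $Y_r=\sum_{|t-t_0|\le r}e_t^2$. For $1\le r<\lfloor T/2\rfloor$, (9) gives
$$
Y_r\le C(e_{t_0-r}+e_{t_0+r})\le C(Y_r-Y_{r-1})^{1/2}.
$$
Hence $1/Y_{r-1}-1/Y_r\ge1/C$ whenever $Y_{r-1}>0$. Summing over $r>\lceil T/3\rceil$ gives $Y_{\lceil T/3\rceil}\le C/T$.

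By (8) and Young's inequality, the sum of $\xi_t^2+\delta_t^2$ over $T/4\le t-k\le T/2$ is then at most $C/T$. So there is $b=k+nD$ with
$$
T/4\le nD\le T/2,\qquad\xi_b+\delta_b\le C/T .
$$
In the rest of this case, sums run over $[k,b)$ unless stated otherwise. Put
$$
\zeta=\xi_k+1/T,\qquad S=\sum\langle c_t,z_t\rangle .
$$
By (9), $S+\sum e_t^2\le C\zeta$.

*Step 2: the averaged schedule.* Let $\bar z_t$ be the average of the $n$ vectors $z_{t'}$ with $t'\in[k,b)$ and $t'\equiv t\pmod D$. This periodic sequence satisfies $E\bar z_{t+1}=P\bar z_t$ except at one phase, where the defect has norm $\|x_b-x_k\|/n\le C\zeta/T$. The sum of $\langle c_t,\bar z_t\rangle$ over one period is $S/n\le C\zeta/T$.

The $D$-periodic schedules $\hat z$ with $\langle c_t,\hat z_t\rangle=0$ for all $t$ form a fixed polytope, which contains $z^*$. By (H), one of them satisfies $\|\hat z_t-\bar z_t\|\le C\zeta/T$. Jensen's inequality gives $\|\bar z_t-z_t^*\|^2\le C\zeta/T$. Therefore
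$$
\|\hat z_t-z_t^*\|^2\le C\zeta/T\le C\zeta^2. \tag{11}
$$

*Step 3: cancellation of $S$.* Let $\bar x=E\bar z_k=\frac1n\sum_{j=0}^{n-1}x_{k+jD}$. By (6) and the span bound,
$$
\begin{aligned}
\sum\langle F_t(z_t),z_t-\hat z_t\rangle
&\le\langle v_k,x_k-\hat x_k\rangle-\langle v_b,x_b-\hat x_k\rangle\\
&\le\langle v_k,x_k-\bar x\rangle+\langle v_b,\bar x-x_b\rangle+C\zeta^2 .
\end{aligned}
$$
Choose $v',v''\in\mathcal B$ with $|v_k-v'_k|=\delta_k$ and $|v_b-v''_b|=\delta_b$. Pair (3) with $z_t$ and sum, using $v'$ before time $k+jD$ and $v''$ from then on. By periodicity,
$$
\langle v'_k,x_k-x_{k+jD}\rangle+\langle v''_b,x_{k+jD}-x_b\rangle\le S .
$$
Average this over $j$. Since $\|x_k-\bar x\|$ and $\|x_b-\bar x\|$ are at most $C\zeta$, we obtain
$$
\sum\langle F_t(z_t),z_t-\hat z_t\rangle\le S+C\zeta^2+C\zeta\delta_k. \tag{12}
$$
On the other hand, $F_t(\hat z_t)-c_t$ is $D$-periodic, and it has norm at most $C\zeta$ by (11). Hence
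$$
\sum\langle F_t(\hat z_t),z_t-\hat z_t\rangle=S+\sum\langle F_t(\hat z_t)-c_t,\bar z_t-\hat z_t\rangle\ge S-C\zeta^2. \tag{13}
$$

Let $Q^2=\sum\|z_t-\hat z_t\|^2$. Subtracting (13) from (12) and using (2) gives $Q^2\le C\zeta^2+C\zeta\delta_k$. By (8) and (11), $\delta_k\le C(Q+\zeta)$. Thus $Q\le C\zeta$, and (11) yields
$$
\sum_{t=k}^le_t^2\le2Q^2+CJ\zeta/T\le C(\xi_k^2+J^2/T^2).
$$

*Proof in setting (U).* Fix $\hat v\in\mathcal B$. Uniqueness up to constants gives $|\langle v_t-\hat v_t,x_t-x_t^*\rangle|\le\delta_t\xi_t$. Let $W_n=\sum_{t=k}^ne_t^2$. By (7) and (8),
$$
W_n\le C(\xi_k^2+\delta_k\xi_k+\delta_{n+1}e_n),\qquad\delta_k\le C(W_n^{1/2}+\delta_{n+1}).
$$
Hence $W_n\le C(\xi_k^2+e_n^2+\delta_{n+1}^2)$. By (8) and the Cauchy–Schwarz inequality, we also have
$$
\delta_{n+1}^2\le C\sum_{t=n+1}^{\tau-1}\theta^{t-n}e_t^2+C\theta^{\tau-n}.
$$
For $\gamma\in[\sqrt\theta,1)$, multiply the bound on $W_n$ by $(1-\gamma)\gamma^{n-l}$ and sum over $l\le n<\tau$. With $R=\sum_{t=k}^{\tau-1}\gamma^{(t-l)_+}e_t^2$, the result is
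$$
R-\gamma^{\tau-l}W_{\tau-1}\le C\xi_k^2+C(1-\gamma)(R+\gamma^{\tau-l}),
$$
where $C$ does not depend on $\gamma$. Choose $\gamma$ with $C(1-\gamma)\le\frac12$. Since $W_{\tau-1}\le C$ by (9), we get $W_l\le R\le C\xi_k^2+C\gamma^{\tau-l}$.

*Proof in setting (S).* Use (7) on $[k,\tau)$, with $\hat v\in\mathcal B$ chosen so that $|v_k-\hat v_k|=\delta_k$. Since $v_\tau$ attains the maximum in (4), we have $\langle v_\tau-\hat v_\tau,x_\tau-x_\tau^*\rangle\ge0$. Hence $\sum_te_t^2\le C(\xi_k^2+\delta_k\xi_k)$. Since $\delta_\tau=0$, (8) gives $\delta_k\le C(\sum_te_t^2)^{1/2}$. Therefore $\sum_te_t^2\le C\xi_k^2$. ∎

**Lemma 5.** Every plan on $[k,k+T)$ satisfies
$$
e_t+\delta_t\le C\rho^{t-k}\xi_k+C\omega_T\qquad\text{for }k\le t\le k+T/2, \tag{14}
$$
where $\omega_T=1/T$ in (L), $\omega_T=\rho^T$ in (U), and $\omega_T=0$ in (S).

*Proof.* Let $\tau=k+T$. Every tail of a plan is a plan, so (10) applies from any starting time.

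Let $J\le T$ and $\omega=\omega(T-J+1)$. By (10), some $t'\in[k,k+J)$ has $\xi_{t'}\le e_{t'}\le C(\xi_k+J\omega)/\sqrt J$. Applying (10) from $t'$ gives $\xi_{k+J}\le e_{k+J-1}\le C(\xi_{t'}+J\omega)$. For a sufficiently large fixed $J$, it follows that $\xi_{k+J}\le\frac12\xi_k+C\omega$.

Iterate over the complete blocks of length $J$ before $t$, and use (10) on the remaining block. This gives
$$
e_t\le C\rho^{t-k}\xi_k+C\omega(\tau-t)\qquad\text{for }k\le t<\tau .
$$
Insert this in (8) with $b=\tau$, and split the sum at $k+3T/4$. In (L) and (U), the late terms and $\delta_\tau$ contribute at most $C\theta^{T/4}$. In (S), both $\omega$ and $\delta_\tau$ vanish. Enlarging $\rho$ if necessary gives (14). ∎

### C. Receding-horizon implementation

Lemma 5 does not yet imply stability, because each new plan could postpone the correction that the previous plan had scheduled. We must compare consecutive plans, although their values $v_t$ may differ by an amount of order one.

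**Lemma 6.** Let two plans both be defined on $[a,b)$, where $b-a$ is a positive multiple of $D$. Put $\eta=\delta_b+\delta_b'+\sum_{t=a}^{b-1}(e_t+e_t')$. Then
$$
\sum_{t=a}^{b-1}\|\Delta z_t\|^2\le C\eta\,\big(\|\Delta x_a\|+\|\Delta x_b\|\big).
$$

*Proof.* Choose $\hat v,\hat v'\in\mathcal B$ with $|v_b-\hat v_b|=\delta_b$ and $|v'_b-\hat v'_b|=\delta_b'$. By (5), $|v_t-\hat v_t|$ and $|v'_t-\hat v'_t|$ are at most $C\eta$ on $[a,b]$. So there is $\Lambda=C\eta$ that bounds $|\sigma_t-\hat\sigma_t|$ and $|\sigma'_t-\hat\sigma'_t|$ on $[a,b)$. Define the $D$-periodic sequences
$$
\chi_t=(\hat\sigma_t-\Lambda\mathbf 1)_+,\qquad\chi'_t=(\hat\sigma'_t-\Lambda\mathbf 1)_+,\qquad y_t=(\hat\sigma_t-\chi_t)-(\hat\sigma'_t-\chi'_t).
$$
Then $|y_t|\le\Lambda$, $0\le\chi_t\le\sigma_t$ and $0\le\chi'_t\le\sigma'_t$. By (6),
$$
\langle(\sigma_t-\chi_t)-(\sigma'_t-\chi'_t),\Delta z_t\rangle\le0 .
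$$
The first argument equals $(\sigma_t-\hat\sigma_t)-(\sigma'_t-\hat\sigma'_t)+y_t$. Summing over $t$ and telescoping gives
$$
\sum_{t=a}^{b-1}\langle\Delta F_t,\Delta z_t\rangle\le C\eta\big(\|\Delta x_a\|+\|\Delta x_b\|\big)-\sum_{t=a}^{a+D-1}\langle y_t,\Gamma_t\rangle, \tag{15}
$$
where $\Gamma_t$ is the sum of $\Delta z_l$ over $l\in[a,b)$ with $l\equiv t\pmod D$.

The plan $z$ avoids the support of $\chi$, and $z'$ avoids that of $\chi'$. So $\Gamma\le0$ on the first support and $\Gamma\ge0$ on the second. Also $E\Gamma_{t+1}=P\Gamma_t$ except at one phase, where the defect has norm $\|\Delta x_b-\Delta x_a\|$.

By (H), some $D$-periodic $\tilde\Gamma$ satisfies these sign conditions and all balance equations, with $\|\tilde\Gamma_t-\Gamma_t\|\le C\|\Delta x_b-\Delta x_a\|$. The system is feasible because zero solves it. The constant is uniform because there are finitely many possible supports.

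Over one period, $\sum\langle\hat\sigma_t-\hat\sigma'_t,\tilde\Gamma_t\rangle$ telescopes to zero. Hence
$$
\sum\langle y_t,\tilde\Gamma_t\rangle=\sum\langle\chi'_t-\chi_t,\tilde\Gamma_t\rangle\ge0 ,
$$
and so $-\sum\langle y_t,\Gamma_t\rangle\le C\eta\|\Delta x_b-\Delta x_a\|$. The claim follows from (15), (2) and $\|\Delta x_a\|\le\eta$. ∎

**Theorem 1.** Let Assumption 1 hold. The closed loop satisfies (1), with $C$ and $\rho$ independent of $T$, in the following cases.

1. In setting (L), and in particular with no terminal cost, (1) holds for all $T\ge1$ with $\omega_T=1/T$.
2. In setting (U), (1) holds for all $T\ge1$ with $\omega_T=\rho^T$.
3. In setting (S), there is $T_0$ such that (1) holds for all $T\ge T_0$ with $\omega_T=0$.

*Proof.* Let $z^k$ be the plan computed at time $k$. Put $\xi[k]=\|x[k]-x_k^*\|$ and $\nu=\omega_T+\bar w$. By (14),
$$
\xi[k+1]\le C(\xi[k]+\nu). \tag{16}
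$$
Let $K$ be a multiple of $D$ and suppose $T\ge2K+2$. Constants that depend on $K$, or on the integer $J$ below, carry subscripts.

Apply Lemma 6 to $z^k$ and $z^{k+1}$ with $a=k+1$ and $b=a+K$. By (14) and (16),
$$
\eta\le C(\xi[k]+K\nu),\qquad\|\Delta x_a\|+\|\Delta x_b\|\le C(\rho^K\xi[k]+\nu).
$$
The product of these bounds is at most $C\rho^K\xi[k]^2+C_K\nu^2$. Hence
$$
\|z_t^{k+1}-z_t^k\|\le C\rho^{K/2}\xi[k]+C_K\nu\qquad\text{for }k<t\le k+K. \tag{17}
$$
For $J\le K$, we combine (14), (16) and (17) to get
$$
\begin{aligned}
\xi[k+J]&\le\|z^k_{k+J}-z^*_{k+J}\|+\sum_{l=k}^{k+J-1}\|z^{l+1}_{k+J}-z^l_{k+J}\|\\
&\le\big(C\rho^J+C_J\rho^{K/2}\big)\xi[k]+C_{J,K}\nu .
\end{aligned}
$$
Fix first $J$ and then $K$ so that the coefficient of $\xi[k]$ is at most $\frac12$, and put $T_0=2K+2$. Iterating, and using (16) between multiples of $J$, gives $\xi[k]\le C\rho^k\xi[0]+C\nu$. Then (14) at $t=k$ gives (1).

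In (L) and (U), $\omega_T$ is bounded away from zero for $T<T_0$. These horizons are covered by enlarging $C$. ∎

The companies need not share a forecast.

**Corollary 1.** Suppose that at each step every company solves the game with its own forecast of $\beta,\varepsilon,q$ and applies its own part of the first input. All companies use the current state and the given terminal costs. Suppose all forecasts are within $\vartheta$ of the periodic data, where $\vartheta$ is at most half the smallest data value. Then Theorem 1 holds for the applied inputs, with $\bar w+\sqrt T\vartheta$ in place of $\bar w$.

*Proof.* Let $z'$ be the plan computed by one company, and $z$ the plan for the periodic data from the same state. The two pseudogradients differ by at most $C\vartheta$ on $\mathcal Z$. Adding the first-order conditions and using (2) gives
$$
\sum_t\|\Delta z_t\|^2\le C\vartheta\sum_t\|\Delta z_t\| .
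$$
So the first inputs differ by at most $C\sqrt T\vartheta$. We absorb this difference into $w[k]$. ∎

In particular, with the terminal cost (4) and a fixed $T\ge T_0$, the long-run error is at most linear in the disturbances and forecast errors.

### D. Necessity of the uniqueness condition

It is natural to hope that one exact multiplier could replace the maximum in (4), as it does at a regular steady state [11]. The next theorem shows that this can fail whenever the uniqueness in (U) fails.

**Theorem 2.** Let Assumption 1 hold, and suppose two elements of $\mathcal B$ do not differ by company-wise constants. Then there is $v^\circ\in\mathcal V$ with the following property. For $\psi=v^\circ$, $\bar w=0$ and every $T$, the equilibrium $x^*$ is a closed-loop trajectory but is not asymptotically stable. Moreover, (1) can hold with $C$ independent of $T$ only if $\inf_TT\omega_T>0$.

*Proof.* By convexity, we can choose $v^\circ\in\mathcal V$ whose slack $\sigma^\circ$ is positive wherever the slack of any element of $\mathcal V$ is positive. Call a move *free* at time $t$ if $\sigma_t^\circ$ vanishes on it, and call a cell free if it has a free move. The schedule $z^*$ uses only free moves.

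Free moves lead only to free cells. Otherwise we could raise $v^\circ$ slightly, and periodically, at a non-free successor. This would preserve (3) and give the free move positive slack.

*A conserved quantity.* Let $f=v'-v''$, where $v',v''\in\mathcal B$ do not differ by company-wise constants. On free moves, $E^Tf_t=P^Tf_{t+1}$. Hence
$$
I_k=\langle f_k,x[k]-x_k^*\rangle
$$
is constant as long as only free moves are used.

We claim that $f_0$ is not constant on the free cells of some company. Suppose otherwise. After subtracting constants, backward induction and periodicity give $f_t=0$ on all free cells, for all $t$.

Follow a vehicle that starts in any cell and always uses a move with $\sigma''=0$. Since $\sigma'\ge0$, the expectation of $f$ along its path is nondecreasing. The expected sum of $\sigma^\circ=\sigma^\circ-\sigma''$ along the path telescopes and is bounded. So the probability of being in a non-free cell tends to zero, and therefore $f\le0$. By symmetry $f=0$, a contradiction.

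Construct $x[0]$ from $x_0^*$ by transferring a small mass from an occupied cell to a free cell of the same company with a different value of $f_0$. Then $|I_0|\ge\xi[0]/C$.

*Only free moves are used near $x^*$.* Consider the plan at time $k$. Since $v_\tau=v_\tau^\circ$, (7) gives $\sum_te_t^2\le C\xi[k]$. In particular $x^*$ is a closed-loop trajectory, and $\sum_te_t\le C\sqrt{T\xi[k]}$.

By backward induction, $v_t\ge v_t^\circ-L\sum_{l\ge t}e_l$ on all cells, and $v_t\le v_t^\circ+L\sum_{l\ge t}e_l$ on free cells. On the moves of free cells we therefore have
$$
\sigma_k\ge\sigma_k^\circ-C\sqrt{T\xi[k]} .
$$
So there is $\epsilon>0$, independent of $T$, with the following property. If $x[k]$ occupies only free cells and $\xi[k]\le\epsilon/T$, then $z[k]$ uses only free moves.

Thus either $\xi[k]>\epsilon/T$ at some time, or $\xi[k]\ge\xi[0]/C$ at all times. Since $\xi[0]$ can be arbitrarily small, this excludes asymptotic stability. For the last claim, take $\xi[0]=\epsilon'/T$ with $\epsilon'$ small compared with $\epsilon$ divided by the constant in (1). Either alternative then bounds $T\omega_T$ away from zero. ∎

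## IV. Example

We now show that the offset $1/T$ occurs in the original scheme, which has no terminal cost. As in the case study of [1], we take two companies, $m=3$, $\alpha_i^j=0$ and one charging coefficient $q$ for all levels. Unlike there, the data are constant and both fleets have size $X$. Put
$$
\kappa=3qX,\qquad r(\phi)=\frac{\beta(\phi+\varepsilon)}{(2\phi+\varepsilon)^2},
$$
and assume
$$
r(X)\ge6\kappa,\qquad r(0)-r(X)<\kappa/4 . \tag{18}
$$
For instance, $\varepsilon=100X$ and $\beta=2100qX^2$ give $r(0)=7\kappa$ and $r(X)>6.79\kappa$.

Let $y=x^0+x^2-x^1$ be the imbalance between the even and odd levels of a fleet.

**Theorem 3.** In this market, let $\Psi=0$ and $\bar w=0$, and let $T\ge2$ be even. If both companies start in the same state, with $|y[0]|\le X/T$, then
$$
y[k]=(-1)^ky[0]\qquad\text{for all }k\ge0 .
$$
In particular, if $|y[0]|=X/T$, then $\limsup_k\|x[k]-x^*\|\ge2X/T$.

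*Proof.* By uniqueness, the two companies have identical plans. We call parking and charging at level $2$ the *loops*. Every other move changes the parity of the level. It therefore suffices to show that the plan on $[0,T)$ from a state with $|y|\le X/T$ uses no loop at time $0$.

*Values near a loop.* Let $V_t=-v_t$ be the values of Lemma 3 for the unrotated costs. The marginal revenue is $r_t=r(\phi_t)\in[r(X),r(0)]$, and the marginal charging costs are $3qu_t^j\in[0,\kappa]$. We have $V_T=0$ and
$$
\begin{aligned}
V_t(0)&=\max\{V_{t+1}(0),\ V_{t+1}(1)-3qu_t^0\},\\
V_t(1)&=\max\{r_t+V_{t+1}(0),\ V_{t+1}(2)-3qu_t^1\},\\
V_t(2)&=\max\{r_t+V_{t+1}(1),\ V_{t+1}(2)-3qu_t^2\}.
\end{aligned}
$$
By (6), every used move attains its maximum. Backward induction gives $V_t(2)-V_t(0)\le r(0)+\kappa$.

Put $U_t=V_t(1)$ and $h_t=V_t(1)-V_t(0)$. If either loop is used at time $t$, comparison with the other move of that cell gives $h_{t+1}\le2\kappa$. This inequality also holds for $t=T-1$. It has two consequences.

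First, let $t\ge1$. The four two-step paths from level $1$ give $U_{t-1}\le r(0)+2\kappa+V_{t+1}(0)$. Since $U_t\ge r(X)+V_{t+1}(0)$,
$$
U_{t-1}-U_t\le3\kappa . \tag{19}
$$
Second, let $t\le T-2$. The recursion gives $h_{t+1}\ge r(X)-(h_{t+2})_+$, so $h_{t+2}\ge4\kappa$. Hence $V_{t+1}(0)\le U_{t+2}$, and
$$
U_{t+1}-U_{t+2}\le2\kappa . \tag{20}
$$

*An interval without loops.* Suppose a loop is used at time $0$. Let $t_1$ be the first odd time at which a loop is used, or $T-1$ if there is none. Let $t_0$ be the last time before $t_1$ at which a loop is used. Then $t_0$ is even. Since $h_{t_0+2}\ge4\kappa$ and $h_{t_1+1}\le2\kappa$, we have $t_1=t_0+2n+1$ with $n\ge1$.

Classify the vehicles of one company by the parity of time plus level. For $t_0<t\le t_1$, the two classes have constant masses $M_{\rm e}$ and $M_{\rm o}$. Before $t_1$, loops only transfer mass from the even class to the odd class. Thus
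$$
M_{\rm e}-M_{\rm o}\le X/T,\qquad M_{\rm o}\ge X/4 .
$$

For $t_0<t\le t_1-2$, the mass $M_t$ at level $1$ equals $M_{\rm e}$ if $t$ is odd and $M_{\rm o}$ if $t$ is even. This mass returns to level $1$ after two steps, by one of two round trips:

- serving and then charging, with marginal profit $r_t-3qu^0_{t+1}$;
- charging and then serving, with marginal profit $r_{t+1}-3qu_t^1$.

Since $u^0_{t+1}+u^1_t=M_t$, averaging the two gives
$$
U_t-U_{t+2}\ge\tfrac12(r_t+r_{t+1}-3qM_t). \tag{21}
$$
For even $t$, both trips are used. Otherwise the used trip would earn at most $r(0)-\kappa/4$ and the unused one at least $r(X)$, contrary to optimality and (18). So (21) is an equality for even $t$.

Sum (21) over its $n$ odd times and subtract the sum over its $n-1$ even times. The interior revenues cancel, leaving
$$
\begin{aligned}
(U_{t_0+1}-U_{t_0+2})+(U_{t_1-1}-U_{t_1})
&\ge r(X)-\tfrac32qM_{\rm e}-\tfrac32q(n-1)(M_{\rm e}-M_{\rm o})\\
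&\ge6\kappa-\tfrac12\kappa-\tfrac14\kappa>5\kappa .
\end{aligned}
$$
This contradicts (19) and (20). Hence no loop is used at time $0$, and $y[k+1]=-y[k]$.

Finally, $x^*$ is constant and $\|x[k+1]-x[k]\|\ge4|y[0]|$. The triangle inequality gives the last claim. ∎

The example explains the rate. Correcting an imbalance $y$ requires idling vehicles, at a cost proportional to $|y|$. Tolerating it over the horizon costs an amount proportional to $Ty^2$. Imbalances below order $1/T$ are therefore not worth correcting.

## V. Conclusions

For periodic market data, the receding-horizon charging game tracks its periodic equilibrium with an exponentially decaying transient and an offset of order at most $1/T$. This order is attained. The offset is exponentially small for every bounded linear terminal cost exactly when the one-vehicle Bellman equation has a unique periodic solution up to constants. In all cases, the support function of the equilibrium multipliers removes the offset for sufficiently long horizons.

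The constants, including $T_0$, come from compactness and Hoffman bounds and are not explicit, so the upper bounds give no information about short horizons. Computable horizon thresholds remain open. So do the extensions to shared charger capacities and to feedback equilibria within the horizon.
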